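# Sharp Worst-Case Bounds for Affine Control and the Forward-Backward Sweep Method in the LQG Problem of Memory-Limited Partially Observable Stochastic Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the linear-quadratic-Gaussian (LQG) problem of memory-limited partially observable stochastic control, the forward-backward sweep method (FBSM) of Tottori and Kobayashi returns an affine control function. We determine how far from optimal such a control function can be. We assume $BR^{-1}B^\top\preceq\sigma\sigma^\top$, which a choice of the cost unit achieves whenever the noise is uniformly nondegenerate. The regret is the excess cost over the completely observable optimum. Among problems whose optimal regret is at most $\Delta$, the largest regret of the best affine control function is $\exp(\Theta(e^{\Delta}/\Delta))$ as $\Delta\to\infty$. The upper bound holds for all dimensions and horizons, and FBSM attains it from an explicit initialization. The lower bound uses a scalar state, a scalar memory with a large initial variance, and coefficients that switch once. It applies to every initialization of the LQG form of FBSM and to any number of sweeps.

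## I. Introduction

Small devices and living cells must act through noisy sensors and with little memory. Memory-limited partially observable stochastic control (ML-POSC) models this situation by letting the control depend only on a finite-dimensional memory [2]. Tottori and Kobayashi [1] proposed the forward-backward sweep method (FBSM) for ML-POSC and proved that it never increases the objective function. In the linear-quadratic-Gaussian (LQG) problem, their method alternates between two matrix equations, and all of its iterates are affine in the memory.

However, monotonicity gives no bound on the distance from the optimum. Because the controller forgets, the information structure is nonclassical, and affine controllers need not be optimal, as Witsenhausen showed [3]. Mitter and Sahai [4] made the cost ratio in his problem unbounded by quantization, and lattice strategies are optimal there within a constant factor [5]. Separations are also known for infinite-horizon and multistage problems [6], [7]. More recently, Zhu and Başar [8] evaluated linear signaling in a multistage problem, and Lu and Li [9] characterized when affine controllers are optimal in Witsenhausen's problem. These results concern particular discrete-time models. To our knowledge, the worst-case loss of affine control has not been determined for a class that allows arbitrary dimensions, dynamics, and horizons.

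We determine this loss for ML-POSC under the condition $BR^{-1}B^\top\preceq\sigma\sigma^\top$, which the LQG experiment of [1] satisfies. Let $\Delta^*$ and $\Delta_{\rm aff}$ be the least excess costs over the completely observable optimum, among all control functions and among affine ones. Our main result is that, for absolute constants $c,C>0$ and all large $\Delta$,

$$\exp\left(c\,\frac{e^{\Delta}}{\Delta}\right)\le\sup\{\Delta_{\rm aff}:\Delta^*\le\Delta\}\le\exp\left(C\,\frac{e^{\Delta}}{\Delta}\right).$$

FBSM attains the upper bound from an initialization computed with one Riccati equation and with Lyapunov equations. No initialization of its LQG form has a better worst-case order.

We also study the zero initialization used in [1]. Under the same condition, its cost is at most $e^{J^*}-1$, where $J^*$ is the optimal cost, and this is sharp up to a factor $O(J^*\log J^*)$. An exponential gap occurs even for the time-invariant system simulated in [1], once the horizon and the initial variance of the memory are large.

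Section II states the problem. Section III gives guarantees for two simple initializations, and Section IV constructs the initialization of optimal order. Section V contains the lower bounds, and Section VI discusses the scope of the results. Appendix I lists the known facts that we use, and Appendix II contains the proofs.

## II. Memory-Limited Partially Observable Stochastic Control

In this section, we recall the LQG problem of [1], [2] and rewrite it in terms of the regret. Throughout, $c$ and $C$ are positive absolute constants that may change from line to line.

### A. Problem Formulation

The extended state $s_t=(x_t,z_t)$ consists of the hidden state $x_t$ and the memory $z_t$. It follows

$$ds_t=(A(t)s_t+B(t)u_t)\,dt+\sigma(t)\,d\omega_t,\qquad u_t=u(t,z_t),\tag{1}$$

where $\omega$ is a standard Wiener process and $s_0\sim\mathcal N(0,\Sigma_0)$ with covariance $\Sigma_0\succ O$. The objective function is

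$$J[u]:=\mathbb E\left[\int_0^T\left(s_t^\top Q(t)s_t+u_t^\top R(t)u_t\right)dt+s_T^\top Ps_T\right].\tag{2}$$

The coefficients are bounded and piecewise continuous, $Q,P\succeq O$, and $R$ is uniformly positive definite.

A Borel function $u$ is *admissible* if it comes with a weak solution of (1) such that $\mathbb E\int_0^T|u_t|^2dt<\infty$. It is *affine* if $u(t,z)=k(t)z+k_0(t)$ with square-integrable $k$ and $k_0$. We write $J^*$ and $J_{\rm aff}$ for the infima of $J$ over these two classes.

**Assumption 1.** $B(t)R(t)^{-1}B(t)^\top\preceq\sigma(t)\sigma(t)^\top$ for all $t$.

The case of equality is the setting of path integral control [10]. If $\sigma\sigma^\top$ is uniformly positive definite, Assumption 1 holds after $J$ is multiplied by a large constant, which does not change the minimizers. Under Assumption 1, every bounded Borel $u$ is admissible by Girsanov's theorem.

### B. Problem Reformulation

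Let $\Psi$ solve the Riccati equation

$$-\dot\Psi=Q+A^\top\Psi+\Psi A-\Psi BR^{-1}B^\top\Psi,\qquad\Psi(T)=P.\tag{3}$$

If $s_t$ is completely observable, the optimal control is $\bar u(t,s):=-R^{-1}B^\top\Psi s$. We denote its cost by $\bar J$ and the law of $s_t$ under it by $q_t=\mathcal N(0,\bar\Sigma(t))$. Note that $\bar\Sigma(t)\succ O$.

Completing the square shows that the *regret* $\Delta[u]:=J[u]-\bar J$ equals $y(T)$, where

$$y(t):=\mathbb E\int_0^t\left|R^{1/2}\left(u_r-\bar u(r,s_r)\right)\right|^2dr\tag{4}$$

is the accumulated regret. We set $\Delta^*:=J^*-\bar J$ and $\Delta_{\rm aff}:=J_{\rm aff}-\bar J$.

For $\Sigma\succ O$, let $K(\Sigma)$ be the matrix such that $K(\Sigma)s=\mathbb E[s\,|\,z]$ when $s\sim\mathcal N(0,\Sigma)$. The error of estimating $\bar u$ from the memory under $q_t$ is described by

$$\xi_t(s):=R^{1/2}\bar u\left(t,s-K(\bar\Sigma(t))s\right),\qquad\gamma(t):=\mathbb E_{q_t}|\xi_t|^2,\qquad F:=\int_0^T\gamma(t)\,dt.\tag{5}$$

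Under $q_t$, the vector $\xi_t$ is centered Gaussian and independent of $z$.

## III. Forward-Backward Sweep Method

In this section, we review the LQG form of FBSM and derive performance guarantees from two entropy lemmas.

### A. Algorithm

Written for the covariance matrix, Algorithm 2 of [1] uses the equations

$$\dot\Sigma=(A-BR^{-1}B^\top\Pi K)\Sigma+\Sigma(A-BR^{-1}B^\top\Pi K)^\top+\sigma\sigma^\top,\tag{6}$$

$$-\dot\Pi=Q+A^\top\Pi+\Pi A-\Pi BR^{-1}B^\top\Pi+(I-K)^\top\Pi BR^{-1}B^\top\Pi(I-K),\tag{7}$$

where $K=K(\Sigma)$, $\Sigma(0)=\Sigma_0$, and $\Pi(T)=P$. It starts from an arbitrary matrix function $\Pi^0$ and solves (6). It then solves (7) and (6) in turn. The iterate is $u^k=-R^{-1}B^\top\Pi K(\Sigma)s$, with the latest $\Pi$ and $\Sigma$. From now on, FBSM means this algorithm.

We use only two properties of the iterates: they are affine, and $J[u^{k+1}]\le J[u^k]$ [1, Theorem 2 and Proposition 6]. Hence

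$$\Delta_{\rm aff}\le\Delta[u^k]\le\Delta[u^0]\qquad\text{for all }k.\tag{8}$$

### B. Regret and Relative Entropy

Let $\Gamma(t,r)$ be the transition matrix of $A-BR^{-1}B^\top\Psi$. For $r\le t$, we split the extended state into an old part and a fresh part:

$$s_t=\Gamma(t,r)s_r+f_{r,t}.$$

Under $\bar u$, the fresh part $f_{r,t}$ is centered Gaussian and independent of $s_r$. We call its law $q_{r,t}$. The symbol $D$ denotes relative entropy.

**Lemma 1.** Under Assumption 1, every admissible $u$ satisfies

- (a) $2D(\mathrm{law}(s_t)\,\|\,q_t)\le y(t)$,
- (b) $2D(\mathrm{law}(s_r,f_{r,t})\,\|\,\mathrm{law}(s_r)\otimes q_{r,t})\le y(t)-y(r)$,
- (c) $2D(\mathrm{law}(s_r,f_{r,t})\,\|\,q_r\otimes q_{r,t})\le y(t)$.

*Proof.* See Appendix II-A.

Let $h(r):=r-1-\log r$. For $y\ge0$, let $r_-(y)\le1\le r_+(y)$ be the solutions of $h(r)=y$. They satisfy

$$r_-(y)\ge e^{-y-1},\qquad r_+(y)\le2(1+y).\tag{9}$$

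**Lemma 2.** Let $p$ and $q$ be laws of a pair $(\xi,\zeta)$ with $2D(p\|q)\le y$. Suppose that, under $q$, the vector $\xi$ is centered Gaussian and independent of $\zeta$. Then, for every Borel $\varphi$,

$$\mathbb E_p|\xi-\varphi(\zeta)|^2\ge r_-(y)\,\mathbb E_q|\xi|^2,\qquad\mathbb E_p|\xi|^2\le r_+(y)\,\mathbb E_q|\xi|^2.$$

*Proof.* See Appendix II-B.

### C. Performance Guarantee

Define the increasing bijection $\Phi$ of $[0,\infty)$ by $\Phi(h(r))=h(1/r)$ for $0<r\le1$. Differentiation and (9) give

$$\Phi'(y)=\frac1{r_-(y)},\qquad(\Phi^{-1})'(y)=\frac1{r_+(y)},\qquad\Phi(y)\le e^{y+1}-1.\tag{10}$$

**Theorem 1.** Under Assumption 1, the following hold.

- (a) $F\le\Phi(\Delta^*)$.
- (b) If $\Pi^0=\Psi$, then $\Delta[u^k]\le\Phi(F)\le\Phi(\Phi(\Delta^*))\le\exp(e^{\Delta^*+1})-1$ for all $k$.
- (c) If $\Pi^0=O$, then $J[u^k]\le e^{J^*}-1$ for all $k$.

*Proof.* See Appendix II-C.

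Because $\Phi'(0)=1$, part (b) also gives $\Delta[u^k]\le(1+o(1))\Delta^*$ as $\Delta^*\to0$, uniformly over all problems satisfying Assumption 1.

The initialization in (b) imitates $\bar u$ under its own state distribution, as in the forward training of Ross and Bagnell [11]. Part (c) is a short consequence of the free-energy formula of path integral control [10]. Pacelli and Theodorou [12] have also used the Gibbs variational principle to bound the cost of sensor-based control from below.

## IV. Initialization of Optimal Order

In this section, we lower the exponent in Theorem 1(b) from $e^{\Delta^*+1}$ to $Ce^{\Delta^*}/(1+\Delta^*)$.

### A. Construction

If $F<e^{32}$, set $N:=1$ and $\varepsilon:=1$. Otherwise, set

$$N:=\lceil F^{3/4}\rceil,\qquad\lambda:=\sqrt{(\log F)/8}\ge2,\qquad\varepsilon:=\lambda^{-4}.\tag{11}$$

Choose $0=t_0<\dots<t_N=T$ such that $\gamma$ has integral $F/N$ on each block $[t_i,t_{i+1})$. For $t$ in this block, define

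$$\Sigma^{\rm o}(t):=\Gamma(t,t_i)\bar\Sigma(t_i)\Gamma(t,t_i)^\top,\qquad\Sigma^{\rm f}(t):=\bar\Sigma(t)-\Sigma^{\rm o}(t),\qquad\tilde\Sigma(t):=\varepsilon\Sigma^{\rm o}(t)+\Sigma^{\rm f}(t).$$

Here $\Sigma^{\rm o}$ and $\Sigma^{\rm f}$ are the covariances of the old and fresh parts under $\bar u$. We initialize FBSM by

$$\Pi^0:=\Psi K(\tilde\Sigma).\tag{12}$$

Since $K(\tilde\Sigma)K(\Sigma)=K(\tilde\Sigma)$ for every $\Sigma\succ O$, the initial control function is $u^0=\bar u(t,K(\tilde\Sigma(t))s)$. Its gain is bounded because $\varepsilon\bar\Sigma\preceq\tilde\Sigma\preceq\bar\Sigma$. This control function gives priority to the fresh part, where errors can compound quickly.

### B. Upper Bound

By Lemma 1(b), a control function with small regret leaves the fresh part almost Gaussian and almost independent of the past on most blocks. The next lemma shows that estimation is then harder than Lemma 2 indicates.

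**Lemma 3.** Let $q=q'\otimes q''$ be the standard Gaussian law of a finite-dimensional vector $g=(g',g'')$. Let $\lambda\ge2$ and $\eta:=e^{-4\lambda^2}$. Let $n=(n',n'')$ be a unit vector with $|n'|\le1/\lambda$, and write $g^\perp:=g-\langle n,g\rangle n$. Suppose that a law $p$ with first marginal $p'$ satisfies

$$2D(p\|q)\le y,\qquad2D(p\|p'\otimes q'')\le\eta.$$

Then every Borel $\psi$ satisfies

$$\mathbb E_p\left(\langle n,g\rangle-\psi(g^\perp)\right)^2\ge\min\{\eta,\ c\lambda^2e^{-y}\}.$$

*Proof.* See Appendix II-D.

The factor $\lambda^2$ produces the denominator in the following bound.

**Theorem 2.** Under Assumption 1, FBSM initialized by (12) satisfies

$$\log\left(1+\Delta[u^k]\right)\le C\,\frac{e^{\Delta^*}}{1+\Delta^*}\qquad\text{for all }k.$$

The constant $C$ does not depend on the dimensions, the horizon, or the coefficients.

*Proof.* See Appendix II-E.

## V. Lower Bounds

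In this section, we show that Theorem 2 is sharp up to the constant $C$, and that Theorem 1(c) is nearly sharp.

### A. Diffuse Initial Memory

A large initial variance of the memory makes affine feedback useless. The same effect occurs in Witsenhausen's problem [4] and in its multistage version [8, Theorem 3.7].

**Lemma 4.** Suppose that $z$ is scalar, $R=I$, and the $z$-columns of $A$, $Q$, and $P$ vanish. Let $z_0\sim\mathcal N(0,S)$ be independent of $x_0$. Let $\Gamma_0$ be the transition matrix of $A$, and let $s^\circ$ be the trajectory with $u=0$ and $z_0=0$. Suppose that $M\ge1$ satisfies, for all $t$,

$$\int_0^t\|\Gamma_0(t,r)B(r)\|^2dr\le M^2,\qquad\mathbb E|s_t^\circ|^2\le M^2,\qquad\int_0^T\|Q\|\,dt+\|P\|\le M^2.$$

If $S\ge64M^{14}$, then $J_{\rm aff}\ge J[0]-1$.

*Proof.* See Appendix II-F.

In both examples below, $\|A\|\le\sqrt2$, and $M=e^{2T}$ is valid for large $T$. Thus $S\ge e^{30T}$ suffices.

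### B. Extremal Example

Let $T=2\tau$, and let $x_t$, $z_t$, $u_t$, and $\omega_t$ be scalar. Consider

$$\begin{aligned}dx_t&=0,&dz_t&=u_t\,dt+d\omega_t&&(0\le t<\tau),\\dx_t&=(x_t+u_t)\,dt+d\omega_t,&dz_t&=dx_t&&(\tau\le t\le2\tau),\end{aligned}\tag{13}$$

$$J[u]=\mathbb E\left[\int_0^Tu_t^2\,dt+2x_T^2\right],\tag{14}$$

where $x_0\sim\mathcal N(0,1/\tau)$ and $z_0\sim\mathcal N(0,e^{30T})$ are independent. Assumption 1 holds with equality.

In the second half, the controller sees an unstable state through a sensor with a large unknown offset. A nonlinear controller can move this offset close to a lattice during the first half, and afterwards read the state modulo the lattice. The quantization idea is that of Mitter and Sahai [4]. In (13), the quantization is paid for once and then used throughout the second half.

**Theorem 3.** For all large $\tau$, the problem (13), (14) satisfies

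$$\bar J=2\tau+\frac2\tau,\qquad\Delta^*\le\log\tau+\log\log\tau+C,\qquad\Delta_{\rm aff}\ge e^{2\tau}.$$

In particular, $J_{\rm aff}\ge c\,e^{J^*}/(J^*\log J^*)$.

*Proof.* See Appendix II-G.

The extreme initial variances can be produced from standard Gaussians by a preceding interval of length $T$ with $B=O$, $\sigma=O$, and a diagonal $A$ of norm $15$. Hence the example can also be realized with a standard Gaussian initial state and with all coefficients bounded by an absolute constant.

Theorems 2 and 3 together give the main result.

**Theorem 4.** Let $W(\Delta)$ be the supremum of $\Delta_{\rm aff}$ over all problems (1), (2) that satisfy Assumption 1 and $\Delta^*\le\Delta$. For all large $\Delta$,

$$c\,\frac{e^\Delta}{\Delta}\le\log W(\Delta)\le C\,\frac{e^\Delta}{\Delta}.$$

The same bounds hold if the supremum is restricted to a scalar state, memory, and control.

*Proof.* The upper bound follows from Theorem 2, because $e^y/(1+y)$ is increasing. For the lower bound, take $\tau=e^{\Delta-C}/\Delta$ with the constant $C$ of Theorem 3. Then $\log\tau\le\Delta$, so $\Delta^*\le\Delta$, while $\log\Delta_{\rm aff}\ge2\tau$. ∎

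### C. Time-Invariant Example

The LQG experiment of [1] uses

$$dx_t=(x_t+u_t)\,dt+d\omega_t,\qquad dz_t=(x_t+v_t)\,dt+d\nu_t,\qquad J=\mathbb E\int_0^T(x_t^2+u_t^2+v_t^2)\,dt.\tag{15}$$

Here $\omega$ and $\nu$ are independent, $u$ and $v$ are functions of $(t,z)$, and $x_0\sim\mathcal N(0,1)$. We vary only the horizon and the variance of the independent initial memory $z_0\sim\mathcal N(0,S)$.

**Theorem 5.** In the problem (15), $J^*\le CT$ for all $T\ge1$ and $S>0$. If $T$ is large and $S\ge e^{30T}$, then $J_{\rm aff}\ge e^{2T}/2$.

*Proof.* See Appendix II-H.

By (8), the lower bounds of Theorems 3 and 5 hold for every iterate of FBSM, from every initialization.

## VI. Discussion

We showed that, under Assumption 1, the monotonicity theorem of [1] can be strengthened to a performance guarantee that is free of the dimension and the horizon. We also showed that the best such guarantee on the regret is doubly exponential.

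The example (13) explains the two exponentials. First, a regret of about $\log\tau$ buys a calibration that is accurate enough for a time $\tau$. Second, without this calibration, the cost grows like $e^{2\tau}$. The correction $\log\log\tau$ is the price of spacing the lattice points $\sqrt{\log\tau}$ apart, so that the fresh noise rarely confuses them. Lemma 3 shows that a price of this order is unavoidable.

Proposition 5 of [1] describes the optimal control function of the LQG problem by an affine formula. Theorems 3 and 5 show that this formula cannot be read as describing the minimum over all control functions. They do not affect the monotonicity of FBSM.

A normalization such as Assumption 1 is necessary. Multiplying (14) by a small constant makes $\Delta^*\le1$ while $\Delta_{\rm aff}$ remains arbitrarily large.

Three questions remain open. We do not know whether the simpler initialization $\Pi^0=\Psi$ attains the order of Theorem 2. We do not know whether the order of Theorem 4 is attained by time-invariant problems. Finally, Theorem 5 says nothing about the values $S=1$ and $T=10$ that were simulated in [1].

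## Appendix I. Relative Entropy

We use the chain rule, the data processing inequality, and Pinsker's inequality $|p(E)-q(E)|\le\sqrt{D(p\|q)/2}$. We also use the following four known facts. For (i) see [14], and for (ii) and (iii) see [13].

- (i) If $f$ is bounded on one side and $D(p\|q)<\infty$, then $\mathbb E_pf\le D(p\|q)+\log\mathbb E_qe^f$.
- (ii) The mutual information satisfies $I(U;Y)\le\mathbb E\,D(\mathrm{law}(Y|U)\|q)$ for every law $q$.
- (iii) If $U$ is uniform on $[-\lambda,\lambda]$ and $\hat U$ is a function of $Y$, then $I(U;Y)\ge\log(2\lambda)-\frac12\log\left(2\pi e\,\mathbb E(U-\hat U)^2\right)$.
- (iv) If $\omega$ is a Wiener process for a filtration and $\beta$ is progressively measurable, then the law of $\omega+\int_0^\cdot\beta\,dt$ has relative entropy at most $\frac12\mathbb E\int|\beta|^2dt$ with respect to the Wiener measure [14, Proposition 1].

## Appendix II. Proofs

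### A. Proof of Lemma 1

Let $\Xi:=\sigma^+BR^{-1/2}$, where $\sigma^+$ is the pseudoinverse. Assumption 1 gives $BR^{-1/2}=\sigma\Xi$ and $\|\Xi\|\le1$. Therefore

$$ds_t=(A-BR^{-1}B^\top\Psi)s_t\,dt+\sigma\,d\hat\omega_t,\qquad d\hat\omega_t:=d\omega_t+\Xi R^{1/2}\left(u_t-\bar u(t,s_t)\right)dt.$$

It follows that $f_{r,t}=\int_r^t\Gamma(t,\cdot)\sigma\,d\hat\omega$. This is a fixed functional of the increments of $\hat\omega$ on $[r,t]$, and it has law $q_{r,t}$ under the Wiener measure.

Given $s_r$, the increments of $\omega$ after time $r$ still form a Wiener process. Applying (iv) and data processing conditionally on $s_r$, and then averaging, gives (b). Part (a) follows from (b) with $r=0$ and data processing. Part (c) follows from (b), from (a) at time $r$, and from the chain rule. ∎

### B. Proof of Lemma 2

The case $y=0$ is immediate, so let $y>0$. It suffices to treat each coordinate of $\xi$. A coordinate with zero variance under $q$ vanishes under both laws, so we may assume that $\xi\sim\mathcal N(0,1)$ under $q$.

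Let $r=r_\pm(y)$ and $\alpha:=1/r-1>-1$. When $r=r_+(y)$, take $\varphi=0$. In both cases, Gaussian integration gives

$$\mathbb E_q\,e^{-\alpha(\xi-\varphi(\zeta))^2/2}\le(1+\alpha)^{-1/2}.$$

By (i),

$$\alpha\,\mathbb E_p(\xi-\varphi(\zeta))^2\ge-\log r-h(r)=1-r=\alpha r.$$

Dividing by $\alpha$, which is positive for $r_-$ and negative for $r_+$, proves both inequalities. ∎

### C. Proof of Theorem 1

(a) For an admissible $u$, the vector $R^{1/2}(\bar u-u)$ equals $\xi_t$ minus a function of $z_t$. Lemmas 1(a) and 2 give $\dot y\ge r_-(y)\gamma$ for almost every $t$. By (10), $\frac d{dt}\Phi(y)\ge\gamma$, and hence $\Phi(\Delta[u])\ge F$. Taking the infimum over $u$ proves (a).

(b) The initial control is $u_t^0=\mathbb E[\bar u(t,s_t)\,|\,z_t]$, where the expectation is taken under its own law. On any interval where (6) has a positive definite solution, the optimality of the conditional expectation and Lemmas 1(a) and 2 give

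$$\dot y\le\mathbb E|\xi_t(s_t)|^2\le r_+(y)\gamma.$$

By (10), $\frac d{dt}\Phi^{-1}(y)\le\gamma$, and thus $y(t)\le\Phi(F)$.

By Lemma 1(a), every eigenvalue $r$ of $\bar\Sigma^{-1}\Sigma$ then satisfies $h(r)\le\Phi(F)$. Therefore $\Sigma$ stays in a compact set of positive definite matrices, and the solution of (6) extends to $[0,T]$. The claim follows from (8), (a), and (10).

(c) Here $u^0=0$. Let $V:=\int_0^Ts_t^\top Qs_t\,dt+s_T^\top Ps_T$. Under $u=0$, this is the squared norm of a centered Gaussian element of a Hilbert space. Thus it has the law of $\sum_il_ig_i^2$, with independent standard Gaussians $g_i$, $l_i\ge0$, and $\sum_il_i=J[0]$.

Now let $u$ be admissible. Fact (iv) with $\beta=\Xi R^{1/2}u$ shows that the law of its trajectory has relative entropy at most $\frac12\mathbb E\int u^\top Ru\,dt$ with respect to the uncontrolled law. By (i),

$$J[u]\ge-2\log\mathbb E_{u=0}\,e^{-V/2}=\sum_i\log(1+l_i)\ge\log(1+J[0]).$$

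Together with (8), this proves (c). ∎

### D. Proof of Lemma 3

Let $d$ be the mean-square error in the statement. We may assume $d\le\eta$. Let $p^\perp$ and $q^\perp$ be the laws of $g^\perp$, and put $D^\perp:=D(p^\perp\|q^\perp)$. In the coordinates $(g^\perp,\langle n,g\rangle)$, the chain rule gives

$$2D\left(p\,\|\,p^\perp\otimes\mathcal N(0,1)\right)\le y-2D^\perp.$$

Lemma 2 and (9) yield $d\ge e^{2D^\perp-y-1}$. It remains to prove

$$D^\perp\ge\log\lambda-C.\tag{16}$$

Let $g\sim p$, let $U$ be independent of $g$ and uniform on $[-\lambda,\lambda]$, and put $\tilde g:=g+U(0,n'')$. We bound $I(U;\tilde g^\perp)$ from both sides.

*Upper bound.* The vector $v:=(0,n'')^\perp=-(n',0)^\perp$ has norm at most $1/\lambda$. The translate of $p^\perp$ by $rv$ has relative entropy

$$D^\perp+r\langle v,\mathbb E_pg^\perp\rangle+\tfrac12r^2|v|^2$$

with respect to $q^\perp$. Averaging over $r=U$ and using (ii), we obtain $I(U;\tilde g^\perp)\le D^\perp+1/6$.

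*Lower bound.* Let $E:=\{g:|\langle n,g\rangle-\psi(g^\perp)|>1\}$, so that $p(E)\le\eta$. Put $\hat p:=p'\otimes q''$. By Pinsker's inequality, $p$ and $\hat p$ differ by at most $\sqrt\eta/2$ on every event. In particular, $\hat p(E)\le2\sqrt\eta$.

For $|r|\le\lambda$, the translate of $\hat p$ by $r(0,n'')$ has a density with respect to $\hat p$ whose second moment is $e^{r^2|n''|^2}\le e^{\lambda^2}$. The Cauchy–Schwarz inequality gives

$$\Pr(\tilde g\in E)\le\left(2\sqrt\eta\,e^{\lambda^2}\right)^{1/2}+\frac{\sqrt\eta}2\le2e^{-\lambda^2/2}.$$

From $\tilde g^\perp$ we form $\hat g:=\tilde g^\perp+\psi(\tilde g^\perp)n$. Then $\hat g=\tilde g+\theta n$, where $|\theta|\le1$ if $\tilde g\notin E$. Consequently,

$$\frac{\langle\hat g'',n''\rangle}{|n''|^2}=U+\theta+\frac{\langle g'',n''\rangle}{|n''|^2}.$$

The last term has second moment at most $r_+(\eta)/|n''|^2\le4$, by Lemma 2 and $|n''|^2\ge3/4$. Let $\hat U$ be the left-hand side, clipped to $[-\lambda,\lambda]$. Then

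$$\mathbb E(\hat U-U)^2\le2+8+8\lambda^2e^{-\lambda^2/2}\le15.$$

By (iii), $I(U;\tilde g^\perp)\ge\log\lambda-C$. The two bounds prove (16). ∎

### E. Proof of Theorem 2

By (8), it suffices to bound $\Delta[u^0]$. Define

$$\tilde\xi_t(s):=R^{1/2}\bar u\left(t,s-K(\tilde\Sigma(t))s\right),\qquad\tilde\gamma(t):=\mathbb E_{\mathcal N(0,\tilde\Sigma(t))}|\tilde\xi_t|^2,\qquad\tilde F:=\int_0^T\tilde\gamma\,dt.$$

The error of linear regression is monotone in the covariance, so $\tilde\gamma\le\gamma$.

*Step 1: the regret of $u^0$ in terms of $\tilde F$.* Write $\tilde\gamma=\varepsilon\gamma^{\rm o}+\gamma^{\rm f}$, where $\gamma^{\rm o}$ and $\gamma^{\rm f}$ are the second moments of $\tilde\xi_t$ under $\mathcal N(0,\Sigma^{\rm o})$ and $\mathcal N(0,\Sigma^{\rm f})$. Let $Y$ be the accumulated regret of $u^0$. On the block $[t_i,t_{i+1})$, Lemmas 1(a), 1(b), and 2 give

$$\dot Y=\mathbb E\left|\tilde\xi_t(\Gamma(t,t_i)s_{t_i})+\tilde\xi_t(f_{t_i,t})\right|^2\le2\gamma^{\rm o}\,r_+(Y(t_i))+2\gamma^{\rm f}\,r_+(Y(t)-Y(t_i)).$$

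By (9), the function

$$Z(t):=\varepsilon^{-1}(1+Y(t_i))+1+Y(t)-Y(t_i)$$

satisfies $\dot Z\le4\tilde\gamma Z$. Moreover, $Z(t_i)\le2\varepsilon^{-1}(1+Y(t_i))$ and $Z(t_{i+1})\ge1+Y(t_{i+1})$. Applying Grönwall's inequality on each block, we obtain

$$\log(1+\Delta[u^0])\le N\log(2/\varepsilon)+4\tilde F.\tag{17}$$

If $F<e^{32}$, the right-hand side is bounded by an absolute constant, and the theorem follows from $e^{\Delta^*}\ge1+\Delta^*$. We now assume $F\ge e^{32}$ and put $\eta:=e^{-4\lambda^2}=F^{-1/2}$.

*Step 2: the regret rate of an arbitrary control function.* Fix an admissible $u$ with accumulated regret $y$, and put $\Delta:=y(T)$. Call a block *good* if $y(t_{i+1})-y(t_i)\le\eta$. We claim that, almost everywhere on a good block,

$$\dot y(t)\ge\tilde\gamma(t)\min\{\eta,\ c\lambda^2e^{-y(t)}\}.\tag{18}$$

Fix such a time $t$. Write $s_{t_i}=\bar\Sigma(t_i)^{1/2}g'$ and $f_{t_i,t}=Gg''$, where $G$ is injective and $GG^\top=\Sigma^{\rm f}(t)$. This is possible because, by Lemma 1(b), $f_{t_i,t}$ lies in the range of $\Sigma^{\rm f}(t)$ almost surely.

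The state $s_t$ is a linear function of $g=(g',g'')$. By Lemma 1(b) and (c), the law $p$ of $g$ satisfies both entropy conditions of Lemma 3 with $y=y(t)$.

Write the $j$th coordinate of $\tilde\xi_t(s_t)$ as $\langle v,g\rangle$, where $v=(v',v'')$. The covariance $\tilde\Sigma(t)$ corresponds to the covariance $\mathrm{diag}(\varepsilon I,I)$ of $g$. Thus this coordinate contributes $\gamma_j:=\varepsilon|v'|^2+|v''|^2$ to $\tilde\gamma(t)$, and we may assume $\gamma_j>0$.

Under that covariance, $\tilde\xi_t$ is uncorrelated with $z_t$. This means that $z_t$, as a linear function of $g$, vanishes at $a:=(\varepsilon v',v'')$. The vector $a$ satisfies

$$\langle v,a\rangle=\gamma_j,\qquad|a|^2\le\gamma_j,\qquad|a'|^2\le\varepsilon\gamma_j.$$

Put $n:=a/|a|$ and $\kappa:=\gamma_j/|a|$. Then $z_t$ is a function of $g^\perp$. Hence the $j$th coordinate of $R^{1/2}(\bar u-u)$ has the form

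$$\kappa\left(\langle n,g\rangle-\psi(g^\perp)\right).$$

There are two cases.

- If $|a|^2\le\gamma_j/\lambda^2$, then $\kappa^2\ge\lambda^2\gamma_j$. By Lemma 2, the second moment of this coordinate is at least $\gamma_j\lambda^2e^{-y(t)-1}$.
- Otherwise, $|n'|^2\le\varepsilon\lambda^2=\lambda^{-2}$. Since $\kappa^2\ge\gamma_j$, Lemma 3 shows that the second moment is at least $\gamma_j\min\{\eta,c\lambda^2e^{-y(t)}\}$.

Summing over $j$ proves (18).

*Step 3: conclusion.* By (18), the good blocks contribute at most

$$\int_0^T\dot y\left(\frac1\eta+\frac{e^y}{c\lambda^2}\right)dt\le\Delta F^{1/2}+\frac{Ce^\Delta}{\log F}$$

to $\tilde F$. There are at most $\Delta/\eta$ other blocks, and each contributes at most $F/N\le F^{1/4}$. Therefore

$$\tilde F\le\min\left\{F,\ 2\Delta F^{3/4}+\frac{Ce^\Delta}{\log F}\right\}.$$

By Theorem 1(a), $F\le e^{\Delta+1}$, and in particular $\Delta\ge31$. We use the first entry of the minimum if $F\le e^{\Delta/2}$, and the second entry otherwise. In both cases, $\tilde F\le Ce^\Delta/(1+\Delta)$.

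Finally, (11) gives $N\log(2/\varepsilon)\le CF^{4/5}\le Ce^\Delta/(1+\Delta)$. Substituting these bounds into (17) and letting $\Delta$ decrease to $\Delta^*$ completes the proof. ∎

### F. Proof of Lemma 4

The cost $J[0]$ is the state cost of $s^\circ$, so $J[0]\le M^4$. Let $u=kz+k_0$ be affine. We may assume $J[u]\le J[0]$. By linearity,

$$s_t=\mathbb Es_t+z_0s_t^{(1)}+s_t^{(2)}.$$

Here $s^{(1)}$ is the noiseless trajectory from $(x,z)=(0,1)$ under the feedback $kz$, and $s^{(2)}$ is the noisy trajectory from $(x_0,0)$ under the same feedback. The three terms are orthogonal, so their costs add. We write $\|\cdot\|_2$ for the norm of $L^2[0,T]$.

The second term gives $S\|kz^{(1)}\|_2^2\le M^4$. Since the $z$-column of $A$ vanishes,

$$|z_t^{(1)}-1|\le M\|kz^{(1)}\|_2\le M^3/\sqrt S\le1/2.$$

Hence $\|k\|_2\le2M^2/\sqrt S$, and in particular $M\|k\|_2\le1/2$.

For the third term, let $m:=\sup_t(\mathbb E|s_t^{(2)}-s_t^\circ|^2)^{1/2}$, which is finite. Variation of constants gives $m\le M\|k\|_2(M+m)$, and thus $m\le4M^4/\sqrt S$. The triangle inequality for the state cost gives $\sqrt{J[u]}\ge\sqrt{J[0]}-Mm$. Therefore

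$$J[u]\ge J[0]-2M^3m\ge J[0]-8M^7/\sqrt S\ge J[0]-1.\qquad∎$$

### G. Proof of Theorem 3

The constant matrix $\Psi=\mathrm{diag}(2,0)$ solves (3). Hence $\bar u=0$ before time $\tau$, $\bar u=-2x$ afterwards, and $\bar J=2\tau+2/\tau$. Moreover, $J[0]=(1+2/\tau)e^{2\tau}-1$. Lemma 4 gives $\Delta_{\rm aff}\ge e^{2\tau}$ for large $\tau$.

We now construct a bounded control function with small regret. Put

$$a:=\sqrt\tau,\qquad\delta:=1/\sqrt\tau,\qquad\ell:=12\sqrt{\log\tau},\qquad\mathcal Z:=\{12am+j\ell:\ m,j\in\mathbb Z,\ |j\ell|\le a\}.$$

The fine spacing $\ell$ serves to read the state. The coarse period $12a$ keeps the state bounded after a reading error.

*Step 1: the first half.* Let $\chi$ be a smooth $12a$-periodic function with values in $[e^{-6\tau},1]$. We require $\chi=1$ within distance $\delta/2$ of $\mathcal Z$, and $\chi=e^{-6\tau}$ at distance at least $\delta$. For $t<\tau$, we use the Föllmer drift (see [14])

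$$u(t,z):=\partial_z\log H(t,z),\qquad H(t,z):=\mathbb E\chi(z+\omega_{\tau-t}).$$

For every $z$, there are at least $a/\ell$ disjoint intervals of length $\delta$ within distance $8a$ of $z$ on which $\chi=1$. On them, the density of $\mathcal N(z,a^2)$ is at least $c/a$. Thus $H(0,z)\ge c\delta/\ell$.

Itô's formula gives $d\log H(t,z_t)=\frac12u_t^2\,dt+u_t\,d\omega_t$. Since $\chi\le1$, the regret of the first half is

$$\mathbb E\int_0^\tau u_t^2\,dt\le2\log\frac\ell{c\delta}\le\log\tau+\log\log\tau+C.\tag{19}$$

The same formula shows that $1/H(t,z_t)$ is a bounded martingale, so $\mathbb E[1/\chi(z_\tau)]\le\ell/(c\delta)$. By Markov's inequality and the Gaussian tail of $x_0$, the event

$$E_0:=\{\mathrm{dist}(z_\tau,\mathcal Z)\le\delta,\ |x_0|\le a/2\}$$

satisfies $\Pr(E_0^c)\le C\tau e^{-6\tau}$.

*Step 2: the second half.* For $t\ge\tau$, let $u(t,\cdot)$ be $12a$-periodic and given on $[-6a,6a)$ by

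$$u(t,z):=\begin{cases}-2\left(z-\ell\lfloor z/\ell+1/2\rfloor\right)&(|z|<3a),\\-10a\,\mathrm{sgn}\,z&(|z|\ge3a).\end{cases}$$

Then $|u|\le10a$. The regret of the second half is $\mathbb EX$, where $X:=\int_\tau^T(u_t+2x_t)^2dt$.

On $E_0$, let $12am+j\ell$ be the point of $\mathcal Z$ nearest to $z_\tau$, and put $w_t:=z_t-12am$. For $t\ge\tau$, the difference $x_t-w_t$ is constant and has absolute value at most $2a$.

*Step 3: the coarse scale.* On $E_0$, stop the process when $|w_t|$ reaches $5a$. Until then, $|x_t|\le7a$.

When $|w_t|\ge3a$, the drift $x_t+u_t$ points towards zero and has size at least $3a$. The Itô drift of $\cosh(3aw_t)$ is then at most

$$-9a^2\sinh(3a|w_t|)+\tfrac92a^2\cosh(3aw_t)\le0.$$

When $|w_t|<3a$, we have $|x_t+u_t|\le15a$, so this Itô drift is at most $50\tau\cosh(9\tau)$.

Let $E_1:=E_0\cap\{\sup_{[\tau,T]}|w_t|<5a\}$. Optional stopping gives

$$\Pr(E_1^c)\le\Pr(E_0^c)+(1+50\tau^2)\frac{\cosh(9\tau)}{\cosh(15\tau)}\le C\tau^2e^{-6\tau}.$$

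On the whole probability space, $x_t$ differs from the uncontrolled Gaussian trajectory by at most $10ae^\tau$. Hence $(\mathbb EX^2)^{1/2}\le C\tau^2e^{2\tau}$. The Cauchy–Schwarz inequality and the bound $|u_t+2x_t|\le24a$ on $E_1$ give

$$\mathbb E[X;E_1^c]\le C\tau^3e^{-\tau},\qquad X\le576\tau^2\ \text{ on }E_1.\tag{20}$$

*Step 4: the fine scale.* On $E_0$, put $\rho_t:=w_t-j\ell$. Then $\rho_t=x_t+b$, where $b:=\rho_\tau-x_0$ satisfies $|b|\le\delta+|x_0|$. As long as $|\rho_t|<\ell/2$, we have $u_t=-2\rho_t$ and

$$d\rho_t=-(\rho_t+b)\,dt+d\omega_t.$$

Therefore $|\rho_t|\le\delta+|b|+|\zeta_t|$ during this time, where $\zeta_t:=\int_\tau^te^{-(t-r)}d\omega_r$.

Let $E_2:=\{|x_0|\le1,\ \sup_{[\tau,T]}|\zeta_t|<\ell/4\}$. The Itô drift of $e^{\zeta_t^2/2}$ is $\frac12(1-\zeta_t^2)e^{\zeta_t^2/2}\le\frac12$. Optional stopping gives, for large $\tau$,

$$\Pr(E_2^c)\le2e^{-\tau/2}+(1+\tau/2)e^{-\ell^2/32}\le\tau^{-3}.$$

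On $E_0\cap E_2$, we have $|\rho_t|\le3+\ell/4<\ell/2$, so $|\rho_t|$ never reaches $\ell/2$. On this event, $u_t+2x_t=-2b$ and $X\le8\tau(\delta^2+x_0^2)$. The last expression has mean $16$. Together with (20), this gives

$$\mathbb EX\le16+576/\tau+C\tau^3e^{-\tau}\le C.$$

Adding (19) proves the bound on $\Delta^*$. Finally, $J^*\ge2\tau$ and $e^{J^*}\le Ce^{2\tau}\tau\log\tau$, which proves the last assertion. ∎

### H. Proof of Theorem 5

We have $J[0]=\frac34(e^{2T}-1)-\frac T2$, so the lower bound follows from Lemma 4.

For the upper bound, let $L:=C_1\sqrt T$, where $C_1\ge1$ is an absolute constant chosen below. Let $[z]\in(-L/2,L/2]$ be the residue of $z$ modulo $L$. With the convention $\mathrm{sgn}\,0=-1$, we use the bounded control function

$$(u,v):=\begin{cases}(0,\ -L\,\mathrm{sgn}[z])&(t<1),\\(-4[z],\ -3[z])&(t\ge1).\end{cases}$$

The cost on $[0,1]$ is at most $L^2+C$. On this interval, the Itô–Tanaka formula gives

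$$d\,|[z_t]|=\left(x_t\,\mathrm{sgn}[z_t]-L\right)dt+d\beta_t+dl_t^+-dl_t^-.$$

Here $\beta$ is a Wiener process, $l^\pm$ are nondecreasing, and $l^+$ increases only when $[z_t]=0$. We integrate from the last zero of $[z_t]$ in $[0,1]$. If there is no zero, we integrate from time $0$ and use $|[z_0]|<L$. In both cases,

$$|[z_1]|\le\sup_{[0,1]}|x_t|+2\sup_{[0,1]}|\beta_t|.$$

On $[0,1]$, the process $x$ is uncontrolled and Gaussian. Hence $\zeta_1:=(x_1,[z_1])$ satisfies $\Pr(|\zeta_1|\ge r)\le Ce^{-cr^2}$, uniformly in $S$ and $L$.

For $t\ge1$, let $\zeta_t$ solve

$$d\zeta_t=\begin{pmatrix}1&-4\\1&-3\end{pmatrix}\zeta_t\,dt+\begin{pmatrix}d\omega_t\\d\nu_t\end{pmatrix}.$$

The matrix has the double eigenvalue $-1$, so $\mathbb E|\zeta_t|^2\le C$. The noise-driven part of $\zeta$ is Gaussian, and its supremum on each unit interval has a uniform Gaussian tail. A union bound shows that the event $E:=\{\sup_{[1,T]}|\zeta_t|\ge L/2\}$ satisfies

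$$\Pr(E)\le CTe^{-cL^2}\le CTe^{-6T},$$

provided that $C_1$ is large enough.

On $E^c$, we have $(x_t,[z_t])=\zeta_t$ throughout $[1,T]$. This event contributes at most $CT$ to the cost.

Since the controls are bounded by $2L$, the total running cost has root mean square at most $CTL^2e^{2T}$. By the Cauchy–Schwarz inequality, the event $E$ contributes at most $CT^{5/2}e^{-T}\le C$. Therefore $J^*\le CT$. ∎
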